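# The Held-Karp Limit Theorem for Uniform Random Points without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Goemans and Bertsimas: for $n$ independent uniform points in the unit cube of $R^d$, the Held-Karp lower bound divided by $n^{(d-1)/d}$ converges almost surely to a constant. The earlier proofs known to us first show that deleting a point cannot increase the bound, and then invoke a general limit theorem. We need neither step. An explicit formula merges two feasible solutions, and the resulting inequality gives the theorem by a second moment computation. A separate argument, also free of monotonicity, gives complete convergence in the same model for every $d\ge2$.

**Key words.** Held-Karp bound, subtour relaxation, random Euclidean instances, subadditivity, strong law of large numbers.

## 1 Introduction

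The lower bound of Held and Karp [8] is the value of the standard linear relaxation of the traveling salesman problem (TSP). Wolsey [15] showed that on metric instances it is at least $2/3$ of the optimal tour length. On random Euclidean instances, the experiments of Johnson, McGeoch and Rothberg [9] find it far closer.

The asymptotic study of such instances began with Beardwood, Halton and Hammersley [1], who proved a strong law for the optimal tour. Steele [13] extended their result to monotone subadditive Euclidean functionals. Goemans and Bertsimas [3, Theorem 4] obtained the strong law for the Held-Karp bound on uniform points by verifying Steele's hypotheses, and treated nonuniform distributions in the journal version [4]. Frieze and Pegden [2] later showed that, for $d\ge2$, the limit is strictly smaller than the TSP constant.

The most intricate step of [3] is monotonicity, proved by exchanging edges among the 1-trees of a convex combination. Monotonicity was also proved by Shmoys and Williamson [12], and it follows from the parsimonious property, which Goemans and Bertsimas [5] derived by splitting off edges. The shortest earlier route that we know combines one of these arguments with subadditivity and a general limit theorem. That theorem can be Steele's, its nearly monotone version (see [2]), or that of Rhee [11], which assumes a two-sided continuity estimate. In each case one has to control how much the functional can increase when points are deleted.

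In this paper we prove the theorem of [3] without ever deleting a point from a feasible solution. We establish subadditivity for arbitrary disjoint sets, not only for the cells of a grid. It then implies that *adding* a few points cannot increase the bound by much. This one-sided estimate is enough to pass from a subsequence of sample sizes to all sizes: we compare with the previous term for the upper bound, and with the next term for the lower bound.

The probabilistic tools are not new. Poissonization and the summation of variances over dyadic scales are taken from Steele [13], and the latter device goes back to Kesten and Hammersley (see [7]). The pigeonhole argument of proposition 2 is standard (see Steele [14]). Proposition 1 is a fractional form of the classical patching of two tours, and the case where one set is a single point appears in [3, Lemma 7]. Our contribution is to show that patching, done directly on the linear program, is the only combinatorial input required.

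Section 2 defines the bound. Section 3 contains the whole proof of the main theorem, and assumes only basic properties of the Poisson process. Section 4 is a supplement on complete convergence.

## 2 Held-Karp lower bound

Let $V\subset R^d$ be finite, with $|V|\ge2$. We attach a variable $x_{uv}$ to each unordered pair of distinct points of $V$. For $S\subseteq V$, let $x(\delta(S))$ be the total weight of the pairs with exactly one point in $S$. The Held-Karp lower bound is

$$HK(V)=\min\sum_{uv}|u-v|\,x_{uv}\tag{1}$$

subject to $x\ge0$ and

$$x(\delta(\{v\}))=2\qquad\forall v\in V,\tag{2}$$

$$x(\delta(S))\ge2\qquad\forall\,\emptyset\ne S\subsetneq V.\tag{3}$$

For $|V|\ge3$ this is the program used in [3]. Indeed, summing (2) over $S$ shows that (3) is equivalent to the subtour constraint $\sum_{uv\subseteq S}x_{uv}\le|S|-1$, which for $|S|=2$ gives $x_{uv}\le1$.

For two points, the program gives twice their distance. For $|V|\le1$ we set $HK(V)=0$ and regard the empty vector as the optimal solution.

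The feasible region is nonempty and compact, and does not depend on the positions of the points. Hence $HK$ is continuous in these positions, is invariant under translations, and satisfies $HK(tV)=t\,HK(V)$ for $t>0$.

## 3 The main theorem

Let $X_1,X_2,\ldots$ be independent and uniform in $[0,1]^d$. They are almost surely distinct. We write

$$H_n=HK(\{X_1,\ldots,X_n\}),\qquad\alpha=\frac{d-1}{d},\qquad C=8\sqrt d.$$

Propositions 1 and 2 are deterministic. Proposition 3 treats Poisson samples along two kinds of subsequences, and theorem 4 fills the gaps.

**Proposition 1** *If $A,B\subset R^d$ are finite and disjoint, $a\in A$ and $b\in B$, then*

$$HK(A\cup B)\le HK(A)+HK(B)+2|a-b|.$$

**Proof:**

Let $x$ and $y$ be optimal for $A$ and $B$. The idea is to let $a$ and $b$ share their edges equally. Put $w_v=x_{av}$ for $v\in A\setminus\{a\}$, and $w_v=y_{bv}$ for $v\in B\setminus\{b\}$. By (2) we have $\sum_vw_v=2k$, where $k\in\{0,1,2\}$ counts those of $A,B$ that have more than one point. Define

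$$z_{av}=z_{bv}=\frac{w_v}{2}\quad(v\ne a,b),\qquad z_{ab}=2-k.$$

On the remaining pairs, $z$ equals $x$ inside $A$, equals $y$ inside $B$, and vanishes otherwise.

The points $a$ and $b$ have degree $k+(2-k)=2$, and the other degrees are unchanged. So (2) holds. For (3) there are two cases.

1. The cut separates $a$ from $b$. It then contains $ab$ and one of $av,bv$ for every other $v$, so its weight is at least $(2-k)+k=2$.

2. The cut does not separate them. Replacing $S$ by its complement if necessary, assume $a,b\notin S$. Then $z(\delta(S))=x(\delta(S\cap A))+y(\delta(S\cap B))$. The two intersections are proper subsets of $A$ and $B$, and at least one is nonempty, so the sum is at least 2.

In forming $z$ we moved a total weight $k$ between edges $av$ and $bv$, whose lengths differ by at most $|a-b|$. We also put weight $2-k$ on $ab$. The cost has therefore grown by at most $2|a-b|$. □

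**Proposition 2** *If $d\ge2$ and $A_1,\ldots,A_k$ are disjoint finite subsets of $[0,1]^d$, then*

$$HK(A_1\cup\cdots\cup A_k)\le\sum_{i=1}^kHK(A_i)+Ck^\alpha.$$

**Proof:**

Discard the empty sets and merge the others two at a time. When $j\ge2$ sets remain, let $r\ge1$ be the largest integer with $r^d<j$, so that $j^{1/d}\le r+1\le2r$. Divide the cube into $r^d$ subcubes of side $1/r$. Two of the sets meet the same subcube, and proposition 1 merges them at an extra cost of at most $2\sqrt d/r\le4\sqrt d\,j^{-1/d}$. The claim follows since $\sum_{j\le k}j^{-1/d}\le k^\alpha/\alpha\le2k^\alpha$. □

Taking all the sets, or all but one, to be single points, we obtain for $d\ge2$

$$H_n\le Cn^\alpha\qquad\text{and}\qquad H_n\le H_k+C(n-k+1)^\alpha\quad(0\le k\le n).\tag{4}$$

Now let $N(\lambda)$, $\lambda\ge0$, be a Poisson counting process of rate 1, independent of the $X_i$. Then $\Pi(\lambda)=\{X_1,\ldots,X_{N(\lambda)}\}$ is a Poisson process of intensity $\lambda$ in the cube. Set

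$$Y(\lambda)=\frac{HK(\Pi(\lambda))+2C}{\lambda^\alpha},\qquad\beta=\inf_{\lambda>0}E[Y(\lambda)].$$

The term $2C$ will absorb the error in proposition 2. By (4), all moments of $Y(\lambda)$ are finite.

**Proposition 3** *Let $d\ge2$. For every $\lambda>0$ and every integer $q\ge1$, almost surely,*

$$\limsup_{j\to\infty}Y(j^d\lambda)\le E[Y(\lambda)]\qquad\text{and}\qquad\liminf_{j\to\infty}Y(2^{dj/q})\ge\beta.$$

**Proof:**

Divide the cube into $m^d$ subcubes of side $1/m$, where $m\ge2$. After translation and dilation by $m$, the parts of $\Pi(m^d\lambda)$ in these subcubes become independent copies $\Pi_1,\ldots,\Pi_{m^d}$ of $\Pi(\lambda)$. Proposition 2 and the inequality $2\le m^{d-1}$ give

$$HK(\Pi(m^d\lambda))+2C\le\frac1m\sum_iHK(\Pi_i)+2Cm^{d-1}=\frac1m\sum_i\big(HK(\Pi_i)+2C\big).$$

Dividing by $(m^d\lambda)^\alpha=m^{d-1}\lambda^\alpha$, we get

$$0\le Y(m^d\lambda)\le W_m,\tag{5}$$

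where $W_m$ is the average of $m^d$ independent copies of $Y(\lambda)$.

We use the following fact twice. If $\sum_jVar[Z_j]<\infty$, then $Z_j-E[Z_j]\to0$ almost surely, because $\sum_j(Z_j-E[Z_j])^2$ has finite mean. No independence is required.

1. Since $Var[W_m]=m^{-d}\,Var[Y(\lambda)]$ is summable in $m$, we have $W_m\to E[Y(\lambda)]$ almost surely. By (5), this proves the first assertion.

2. Squaring (5) with $m=2$ gives
$$E[Y(2^d\lambda)^2]\le E[W_2^2]=E[Y(\lambda)^2]-(1-2^{-d})\,Var[Y(\lambda)].$$
Apply this at $\lambda,2^d\lambda,2^{2d}\lambda,\ldots$ and add. The second moments telescope, so
$$(1-2^{-d})\sum_{k\ge0}Var[Y(2^{dk}\lambda)]\le E[Y(\lambda)^2]<\infty.$$
The sequence $(2^{dj/q})_{j\ge0}$ is a union of $q$ sequences of the form $(2^{dk}\lambda)_{k\ge0}$. Hence $Y(2^{dj/q})-E[Y(2^{dj/q})]\to0$ almost surely. Each of these means is at least $\beta$, which proves the second assertion. □

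**Theorem 4 (Goemans and Bertsimas [3])** *Let $d\ge1$, and let $X_1,X_2,\ldots$ be independent and uniform in $[0,1]^d$. There is a constant $\beta_{HK}(d)$ such that, almost surely,*

$$\lim_{n\to\infty}\frac{HK(\{X_1,\ldots,X_n\})}{n^{(d-1)/d}}=\beta_{HK}(d).$$

**Proof:**

Let $d\ge2$. We show that the limit is $\beta$. Consider any sequence $\lambda_j\uparrow\infty$ with $\lambda_{j+1}/\lambda_j\to\rho<\infty$, and put $N_j=N(\lambda_j)$. If $1\le N_j\le n<N_{j+1}$, two applications of (4) give

$$\frac{H_{N_{j+1}}}{N_{j+1}^\alpha}-e_j\le\frac{H_n}{n^\alpha}\le\frac{H_{N_j}}{N_j^\alpha}+e_j,\qquad e_j=C\left(\frac{N_{j+1}-N_j+1}{N_j}\right)^\alpha.$$

By the strong law of large numbers, $N_j/\lambda_j\to1$ almost surely, so $e_j\to C(\rho-1)^\alpha$. Since $H_{N_j}=\lambda_j^\alpha Y(\lambda_j)-2C$, it follows that almost surely

$$\liminf_jY(\lambda_j)-C(\rho-1)^\alpha\le\liminf_n\frac{H_n}{n^\alpha}\le\limsup_n\frac{H_n}{n^\alpha}\le\limsup_jY(\lambda_j)+C(\rho-1)^\alpha.$$

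We now use the two sequences of proposition 3.

1. With $\lambda_j=j^d\lambda$ we have $\rho=1$, so $\limsup H_n/n^\alpha\le E[Y(\lambda)]$. Let $\lambda$ run through a sequence along which $E[Y(\lambda)]\to\beta$.

2. With $\lambda_j=2^{dj/q}$ we get $\liminf H_n/n^\alpha\ge\beta-C(2^{d/q}-1)^\alpha$. Let $q\to\infty$.

Only countably many null events have been excluded, so $H_n/n^\alpha\to\beta$ almost surely.

If $d=1$, constraint (3) puts weight at least 2 across every gap between consecutive points, so $H_n\ge2(\max_{i\le n}X_i-\min_{i\le n}X_i)$. Proposition 1, applied from left to right, gives equality. Hence $H_n\to2$ almost surely. □

The constant is also positive for $d\ge2$, so that $H_n$ is asymptotic to $\beta n^\alpha$. Indeed, by (2), $H_n$ is at least the sum of the distances from each point to its nearest neighbor. By the union bound, each of these distances is at least $r=\frac12(2n)^{-1/d}$ with probability at least $1-n(2r)^d=\frac12$. Thus $E[H_n]\ge nr/2\ge n^\alpha/8$ for $n\ge2$, and bounded convergence gives $\beta\ge1/8$.

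## 4 Correlation inequality and the Held-Karp lower bound

For $d=2$, Goemans and Bertsimas also proved complete convergence, by a martingale argument that uses monotonicity again. In this section, which is not needed for theorem 4, we show that monotonicity can be avoided there too.

We use the Harris-FKG inequality (see Last and Penrose [10, Theorem 20.4]): *two square integrable functions of a Poisson process, both nondecreasing under the addition of points, have nonnegative covariance.* Its use to bound a logarithmic derivative is borrowed from percolation theory (see Grimmett and Piza [6]).

**Theorem 5** *For independent uniform points in $[0,1]^d$ with $d\ge2$, and every $\epsilon>0$,*

$$\sum_{n\ge1}Pr\{|H_n/n^\alpha-\beta|>\epsilon\}<\infty.$$

**Proof:**

Choose $\eta\in(0,\frac12)$ with $C(2\eta)^\alpha<\epsilon/2$, and let $n$ be large.

*Upper tail.* Fix $\lambda$ with $E[Y(\lambda)]<\beta+\epsilon/2$, and let $m$ be the largest integer with $m^d\lambda\le(1-\eta)n$. Each of $N(m^d\lambda)/m^d$ and $W_m$ is an average of $m^d$ independent copies of a fixed variable with finite fourth moment. Their fourth central moments are therefore $O(m^{-2d})=O(n^{-2})$. By Markov's inequality, with probability $1-O(n^{-2})$,

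$$(1-2\eta)n+1\le N(m^d\lambda)\le n\qquad\text{and}\qquad W_m\le\beta+\epsilon/2.$$

On this event, (4) and (5) give $H_n\le(\beta+\epsilon)n^\alpha$.

*Lower tail.* By (2), moving one point within the cube while keeping all edge weights changes the cost by at most $K=2\sqrt d$. For finite $V\subset[0,1]^d$ define

$$G_n(V)=\inf\{HK(U)+K|U\setminus V|\;:\;U\subset[0,1]^d,\ |U|=n\}.$$

This function is nonnegative and bounded. It is measurable, since the points of $U\setminus V$ may be taken rational. Adding a point to $V$ lowers it by an amount between $0$ and $K$.

If $|V|\ge n$, we can move the points of $U\setminus V$ to distinct points of $V\setminus U$, and then add the rest of $V$ by proposition 2. Hence

$$G_n(V)\ge HK(V)-C(|V|-n+1)^\alpha.$$

Theorem 4 and Fatou's lemma now give

$$\liminf_n n^{-\alpha}E[G_n(\Pi((1+\eta)n))]\ge\beta-C\eta^\alpha>\beta-\epsilon/2.$$

Write $G=G_n(\Pi(\lambda))$, which is nonincreasing in $\lambda$. For large $n$ we therefore have $E[G]\ge(\beta-\epsilon/2)n^\alpha$ for all $\lambda\le(1+\eta)n$.

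Let $I$ be the indicator of $\{G\le(\beta-\epsilon)n^\alpha\}$, and let $p(\lambda)=E[I]$. Conditioning on $N(\lambda)$ and differentiating the Poisson weights gives $\lambda p'(\lambda)=Cov[I,N(\lambda)]$. Both $I$ and $G+KN(\lambda)$ are nondecreasing under the addition of points. So, for $0<\lambda\le(1+\eta)n$, the Harris-FKG inequality yields

$$K\lambda p'(\lambda)\ge-Cov[I,G]=E\big[(E[G]-G)\,I\big]\ge\frac{\epsilon n^\alpha}{2}\,p(\lambda).$$

Thus $\lambda^{-\epsilon n^\alpha/(2K)}p(\lambda)$ is nondecreasing on this range, and $p(n)\le(1+\eta)^{-\epsilon n^\alpha/(2K)}$.

Finally, $N(n)\ge n$ implies $G_n(\Pi(n))\le H_n$, and $N(n)$ is independent of $H_n$. Therefore

$$Pr\{N(n)\ge n\}\;Pr\{H_n\le(\beta-\epsilon)n^\alpha\}\le(1+\eta)^{-\epsilon n^\alpha/(2K)}.$$

The first factor tends to $1/2$, and the right side is summable in $n$. □

## 5 Concluding remarks

For $d\ge2$, the proof of theorem 4 applies unchanged to any nonnegative, measurable, translation invariant functional that is homogeneous of degree one, vanishes on sets of at most one point, and satisfies proposition 2. This may be useful for other relaxations in which solutions are easy to merge but points are hard to delete. We have not reproved the exponential inequality around the mean in [3, Theorem 6], nor the extension to nonuniform distributions in [4].
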